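\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{stmaryrd}
\usepackage{fullpage}

\newcommand{\sem}[1]{\llbracket #1 \rrbracket}
\newcommand{\dia}[1]{\langle #1 \rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\pspace}{\textnormal{\textsc{Pspace}}}
\newcommand{\NREC}{\textnormal{\textsc{NREContainment}}}
\newcommand{\SPC}{\textnormal{\textsc{SP-NREContainment}}}
\newcommand{\Eval}{\mathrm{Eval}}
\newcommand{\Reach}{\mathrm{Reach}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}.}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\title{Containment of Nested Regular Expressions\\ by Evaluation on a Single Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Nested regular expressions (NREs) query graph databases by means of regular
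expressions with inverse edges and existential tests. Their containment
problem is known to be in PSPACE, by arguments that encode counterexamples as
strings and run alternating two-way automata on them. This paper gives a short
and self-contained proof that needs neither step. Every NRE $R_2$ has an
explicit graph with at most $2^{|R_2|+1}$ nodes such that an NRE $R_1$ is
contained in $R_2$ over all graphs exactly when it is so over this one. The
algorithm just evaluates $R_1$ there. The PSPACE bound for containment over
simple semipaths is also reproved, by a separate short argument.
\end{abstract}

\section{Introduction}

Many questions about graph-structured data ask whether two nodes are linked by
a path of a given kind. Regular path queries (RPQs) describe the path by a
regular expression \cite{CMW87}, and 2RPQs let it cross edges in either
direction \cite{CGLV03}. Nested regular expressions (NREs), introduced for RDF
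data in \cite{PAG10}, add a test $[R]$, which asks that a path matching $R$
start at the current node. The basic static analysis task for this language is
the following.

\begin{center}
\fbox{
\begin{tabular}{ll}
Problem: & \NREC\\
Input: & A finite alphabet $\Sigma$ and two NREs $R_1,R_2$ over it.\\
Question: & Does $\sem{R_1}_G\subseteq\sem{R_2}_G$ hold in every graph database $G$?
\end{tabular}
}
\end{center}

The main theorem of Reutter \cite{Reu13} places this problem in \pspace. (His
introduction announces only the case of semipaths; his Section~4 treats all
graphs.) His argument restricts counterexamples to a class of trees, encodes
these trees as strings, and builds automata that recognize the encodings and
navigate through them. It ends with complementation and the emptiness test for
alternating two-way automata. Nakamura \cite{Nak25} proves the bound for a
larger language, relational Kleene algebra with graph loop, top, tests,
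converse and nominals. He uses counterexamples of bounded pathwidth, a
decomposition theorem for runs of loop-automata, and again alternating two-way
automata. He also asks for an algorithm specialized to the domain operator,
which is the test $[\,\cdot\,]$.

The proof given here (Theorem~\ref{thm:main}) does not look at the shape of a
counterexample at all. That a pair is \emph{not} an answer to $R_2$ is
certified by labelling the nodes with sets of flags, subject to conditions on
single nodes and single edges. The permitted labels and the permitted edges
between them form a graph $H$. A counterexample maps homomorphically into $H$,
and this makes $H$ itself a counterexample. It remains to evaluate $R_1$ on
$H$, whose nodes are bit vectors of linear length. The whole proof consists of
Sections~\ref{sec:prelim} and~\ref{sec:general} and relies on no outside
result. It covers all NREs, but not Nakamura's graph loop operator.
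Section~\ref{sec:paths}, which can be skipped, reproves Reutter's bound for
semipaths.

The ingredients have earlier sources. Lemma~\ref{lem:rules} is essentially the
translation of nested queries into Horn axioms by Bienvenu, Calvanese, Ortiz
and \v{S}imkus \cite[Propositions 4.1 and 4.3]{BCOS14}, carried out here by
decomposing expressions in the manner of Fischer and Ladner \cite{FL79}.
Certifying rejection by locally closed sets of states goes back to Vardi
\cite{Var89}. The graph $H$ is a nested version of the constraint template
that Calvanese, De Giacomo, Lenzerini and Vardi use for view-based answering
and containment of path queries \cite{CGLV00,CGLV03b}. Related templates appear
as homomorphism duals of regular families of trees \cite{EPTT12} and in the
containment of ontology-mediated queries \cite{BCLW13}. Stars are evaluated by
Savitch's recursion \cite{Sav70}. The contribution of this paper is the
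observation that evaluating $R_1$ directly on the template of $R_2$ already
proves the theorem.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Graph databases and queries}

\noindent{\bf Graph databases}.
A \emph{graph database}, or graph, over $\Sigma$ consists of a finite set $V$
of nodes and a set $E\subseteq V\times\Sigma\times V$ of labelled edges. A
\emph{homomorphism} from $G=(V,E)$ to $G'=(V',E')$ is a map $h:V\to V'$ with
$(h(u),a,h(v))\in E'$ for all $(u,a,v)\in E$.

\head{Nested regular expressions}
NREs are built from the \emph{atoms} $\eps$, $a$ and $a^-$, for $a\in\Sigma$,
with the four operators $S+T$, $S\cdot T$, $S^*$ and $[S]$. The size $|R|$ is
the number of occurrences of atoms and operators in $R$. On a graph $G=(V,E)$
an NRE denotes a binary relation:
\begin{align*}
\sem{\eps}_G &= \{(u,u)\mid u\in V\}, &
\sem{S+T}_G &= \sem{S}_G\cup\sem{T}_G,\\
\sem{a}_G &= \{(u,v)\mid (u,a,v)\in E\}, &
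\sem{S\cdot T}_G &= \{(u,v)\mid \exists z\ (u,z)\in\sem{S}_G,\ (z,v)\in\sem{T}_G\},\\
\sem{a^-}_G &= \{(u,v)\mid (v,a,u)\in E\}, &
\sem{\,[S]\,}_G &= \{(u,u)\mid \exists z\ (u,z)\in\sem{S}_G\},
\end{align*}
and $\sem{S^*}_G$ is the reflexive and transitive closure of $\sem{S}_G$. The
notation $R_1\subseteq R_2$ means that $\sem{R_1}_G\subseteq\sem{R_2}_G$ for
all $G$.

\begin{lemma}\label{lem:hom}
If $h$ is a homomorphism from $G$ to $G'$ and $(u,v)\in\sem{R}_G$, then
$(h(u),h(v))\in\sem{R}_{G'}$.
\end{lemma}

\begin{proof}
Induction on $R$. For atoms this is the definition of a homomorphism. For the
operators, apply $h$ to the nodes that witness $(u,v)\in\sem{R}_G$.
\end{proof}

\head{Complexity}
For expressions without inverses and tests, containment is inclusion of
regular languages: a word in the first language but not in the second yields a
counterexample, namely the path that spells it. Inclusion of regular
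expressions is \pspace-hard \cite{MS72}, so both upper bounds below are tight.

\subsection{Coding NREs as rules}

A \emph{labelling} $\lambda$ of a graph $G$ assigns to each node a set of
auxiliary symbols, called \emph{flags}. For an NRE $R$ and a set $B$ of flags,
say that $\dia{R}B$ \emph{holds at} a node $u$ if there is $v$ with
$(u,v)\in\sem{R}_G$ and $B\subseteq\lambda(v)$. A \emph{rule} has the form
$p\leftarrow\dia{R}B$, where the flag $p$ is its \emph{head} and $\dia{R}B$ is
its \emph{body}. The labelling \emph{satisfies} the rule if $p\in\lambda(u)$
for every node $u$ at which the body holds.

\head{Construction of $\Pi_R$}
Fix two flags $s$ and $e$, for start and end. Begin with the single rule
$s\leftarrow\dia{R}\{e\}$, and apply the following replacements until every
expression is an atom. Each time, $x$ is a fresh flag. The last column is used
only in the proof below.
\[
\begin{array}{l|l|l}
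\text{old rule} & \text{new rules} & \text{meaning of }x\\ \hline
p\leftarrow\dia{S+T}B
 & p\leftarrow\dia{S}B,\quad p\leftarrow\dia{T}B & \\[2pt]
p\leftarrow\dia{S\cdot T}B
 & p\leftarrow\dia{S}\{x\},\quad x\leftarrow\dia{T}B & \dia{T}B\\[2pt]
p\leftarrow\dia{S^*}B
 & p\leftarrow\dia{\eps}\{x\},\quad x\leftarrow\dia{\eps}B,\quad
   x\leftarrow\dia{S}\{x\} & \dia{S^*}B\\[2pt]
p\leftarrow\dia{\,[S]\,}B
 & p\leftarrow\dia{\eps}(B\cup\{x\}),\quad x\leftarrow\dia{S}\emptyset
 & \dia{S}\emptyset
\end{array}
\]
Let $\Pi_R$ be the resulting set of rules and $F_R$ its set of flags. Every
step consumes one operator of $R$. Hence $|F_R|\le|R|+1$, and $\Pi_R$ has at
most $2|R|$ rules, each with at most two flags in its body.

An \emph{$R$-refutation} of a pair $(u,v)$ of nodes of $G$ is a labelling
$\lambda$ of $G$ by subsets of $F_R$ that satisfies $\Pi_R$ and has
$s\notin\lambda(u)$ and $e\in\lambda(v)$.

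\begin{lemma}\label{lem:rules}
A pair $(u,v)$ of nodes of $G$ has an $R$-refutation if and only if
$(u,v)\notin\sem{R}_G$.
\end{lemma}

\begin{proof}
{\bf Only if.} In each row of the table, a labelling that satisfies the new
rules satisfies the old one. For $S+T$ this is immediate. In the other rows,
the rules with head $x$ force $x$ onto every node at which the last column
holds (for $S^*$, by induction on the number of $S$-steps). So wherever the
old body holds, the body of the new rule with head $p$ holds too. It follows
that a refutation satisfies $s\leftarrow\dia{R}\{e\}$. As it has $e$ at $v$
and no $s$ at $u$, we get $(u,v)\notin\sem{R}_G$.

{\bf If.} Put $e$ on $v$ alone, and $s$ on all nodes except $u$. This labelling
satisfies $s\leftarrow\dia{R}\{e\}$, because $(u,v)\notin\sem{R}_G$. Now follow
the replacements, keeping all current rules satisfied. The row for $S+T$ needs
no change. In the other rows, put $x$ on exactly those nodes at which the last
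column holds. Then the rules with head $x$ are satisfied (for $S^*$, because
$\sem{\eps}_G$ and $\sem{S\cdot S^*}_G$ lie in $\sem{S^*}_G$). The new rule
with head $p$ is satisfied, since its body holds at the same nodes as the old
body. No other rule mentions $x$. The final labelling is an $R$-refutation of
$(u,v)$.
\end{proof}

\section{Containment of NREs over paths}
\label{sec:paths}

\noindent{\bf Problem definition}.
Let $w=c_1\cdots c_m$ be a word whose letters have the form $a$ or $a^-$, with
$a\in\Sigma$. The \emph{simple semipath} $G_w$ has nodes $0,\dots,m$, an edge
$(i-1,a,i)$ whenever $c_i=a$, and an edge $(i,a,i-1)$ whenever $c_i=a^-$. The
problem \SPC\ asks whether $\sem{R_1}_{G_w}\subseteq\sem{R_2}_{G_w}$ for all
$w$. It differs from the general problem: for instance, $[a]\cdot[b]\cdot[c]$
has no answers on any $G_w$ when the three letters are distinct.

\subsection{Derivations}

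Refutations certify non-answers. Answers are certified by derivations, as in
Datalog. A \emph{fact} is a pair $(p,i)$ of a flag in $F_R$ and a node of $G$.
An \emph{$R$-derivation from $v$} is a list of distinct facts in which every
fact $(p,i)$ other than $(e,v)$ is \emph{justified}: there are a rule
$p\leftarrow\dia{c}B$ in $\Pi_R$ and a pair $(i,j)\in\sem{c}_G$ such that all
facts $(q,j)$ with $q\in B$ occur earlier.

\begin{lemma}\label{lem:der}
Some $R$-derivation from $v$ contains $(s,u)$ if and only if
$(u,v)\in\sem{R}_G$.
\end{lemma}

\begin{proof}
If $(u,v)\notin\sem{R}_G$, take a refutation $\lambda$ from
Lemma~\ref{lem:rules}. By induction along any derivation from $v$, each of its
facts $(p,i)$ has $p\in\lambda(i)$, so $(s,u)$ does not occur. If
$(u,v)\in\sem{R}_G$, start with $(e,v)$ and append new justified facts for as
long as possible. The listed facts then form a labelling that satisfies
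$\Pi_R$. By Lemma~\ref{lem:rules} it is not a refutation of $(u,v)$, so $(s,u)$
is listed.
\end{proof}

\subsection{The upper bound over paths}

The algorithm guesses a counterexample from left to right, remembering only the
relative order of nearby facts. It is in the spirit of the one-way simulation
of alternating two-way automata by Geffert and Okhotin \cite{GO14}.

\begin{theorem}\label{thm:paths}
\SPC\ is in \pspace.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:rules} and~\ref{lem:der}, containment fails exactly when
there are a word $w$, nodes $u,v$ of $G_w$, a labelling $\lambda$ by subsets of
$F_{R_2}$, and a list of distinct facts over $F_{R_1}$, such that at every node
$i$:
\begin{itemize}
\item $\lambda(i)$ contains the head of each rule of $\Pi_{R_2}$ whose body
holds at $i$;
\item each listed fact $(p,i)$ other than $(e,v)$ is justified by a rule of
$\Pi_{R_1}$;
\item if $i=v$ then $e\in\lambda(i)$, and if $i=u$ then $s\notin\lambda(i)$ and
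$(s,i)$ is listed.
\end{itemize}
Since the expressions in the rules are atoms, the conditions at $i$ involve
only the nodes $i-1,i,i+1$, the letters between them, and the relative order of
their facts. A nondeterministic algorithm does the following in rounds
$i=0,1,2,\dots$
\begin{enumerate}
\item Guess $c_i$ (if $i>0$), the set $\lambda(i)$, whether $i=u$, and whether
$i=v$. Guess the facts at node $i$, and insert them one at a time at guessed
positions of the list held in memory.
\item Check the conditions at $i-1$ (if $i>0$), rejecting on failure. Then
discard all data about node $i-2$.
\item Either begin the next round, or declare $i$ the last node. In the latter
case, accept if the conditions at $i$ hold and each of $u,v$ was chosen exactly
once.
\end{enumerate}
At most three nodes are held at a time, and they can be named modulo $3$, so
the space is polynomial.

If the required objects exist, guessing them leads to acceptance. Conversely,
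replay an accepting run while keeping a second list from which nothing is
discarded. Insert each new fact there directly after its predecessor in memory,
or at the front if it has none. The list in memory is always a subsequence of
the second list, and insertions do not reorder older facts. So every
justification that was checked is valid in the final second list, and the
conditions hold at all nodes.

Thus non-containment is in nondeterministic polynomial space. This class equals
\pspace\ \cite{Sav70}, which is closed under complement.
\end{proof}

\section{Containment of NREs}
\label{sec:general}

When all graphs are allowed, there is no need to search for a counterexample.
One graph, read off from the rules of $R_2$, serves for every $R_1$.

\head{The graph $H_R$}
The nodes of $H_R$ are the sets $X\subseteq F_R$ such that
\[
B\subseteq X\ \Rightarrow\ p\in X
\qquad\text{for each rule } p\leftarrow\dia{\eps}B\text{ in }\Pi_R.
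\]
For nodes $X,Y$ and $a\in\Sigma$, the triple $(X,a,Y)$ is an edge exactly when
\begin{align*}
B\subseteq Y\ &\Rightarrow\ p\in X
\qquad\text{for each rule } p\leftarrow\dia{a}B\text{ in }\Pi_R,\text{ and}\\
B\subseteq X\ &\Rightarrow\ p\in Y
\qquad\text{for each rule } p\leftarrow\dia{a^-}B\text{ in }\Pi_R.
\end{align*}
These conditions restate what it means to satisfy the three kinds of rules in
$\Pi_R$. So, for every graph $G=(V,E)$ and every $\lambda:V\to 2^{F_R}$,
\begin{equation}\label{eq:hom}
\lambda\text{ satisfies }\Pi_R
\quad\Longleftrightarrow\quad
\lambda\text{ is a homomorphism from }G\text{ to }H_R.
\end{equation}

\begin{proposition}\label{prop:main}
Let $R_1,R_2$ be NREs and $H=H_{R_2}$. The following are equivalent.
\begin{enumerate}
\item[(a)] $R_1\subseteq R_2$.
\item[(b)] $\sem{R_1}_H\subseteq\sem{R_2}_H$.
\item[(c)] No pair $(X,Y)\in\sem{R_1}_H$ has $s\notin X$ and $e\in Y$.
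\end{enumerate}
\end{proposition}

\begin{proof}
(a)$\Rightarrow$(b): $H$ is a graph database.

(b)$\Rightarrow$(c): Label each node of $H$ by itself. The identity is a
homomorphism, so this labelling satisfies $\Pi_{R_2}$ by \eqref{eq:hom}. It is
therefore an $R_2$-refutation of every pair $(X,Y)$ with $s\notin X$ and
$e\in Y$. By Lemma~\ref{lem:rules} no such pair is in $\sem{R_2}_H$, and by (b)
none is in $\sem{R_1}_H$.

(c)$\Rightarrow$(a): Suppose that $(u,v)\in\sem{R_1}_G\setminus\sem{R_2}_G$ for
some graph $G$. By Lemma~\ref{lem:rules}, $(u,v)$ has an $R_2$-refutation
$\lambda$. By \eqref{eq:hom}, $\lambda$ is a homomorphism from $G$ to $H$, so
$(\lambda(u),\lambda(v))\in\sem{R_1}_H$ by Lemma~\ref{lem:hom}. But
$s\notin\lambda(u)$ and $e\in\lambda(v)$, contrary to (c).
\end{proof}

\begin{example}
The rules for $R_2=a\cdot[a^-]$ are
\[
s\leftarrow\dia{a}\{x\},\qquad x\leftarrow\dia{\eps}\{e,y\},\qquad
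y\leftarrow\dia{a^-}\emptyset.
\]
Let $(X,a,Y)$ be an edge of $H_{R_2}$ with $e\in Y$. Read from right to left,
the rules give $y\in Y$, then $x\in Y$, then $s\in X$. Hence
$a\subseteq a\cdot[a^-]$.
\end{example}

\subsection{Main proof}

\begin{theorem}\label{thm:main}
\NREC\ is in \pspace. On inputs of length $n$ it can be decided in
deterministic space $O(n^3)$.
\end{theorem}

\begin{proof}
Let $H=H_{R_2}$ and $f=|F_{R_2}|\le|R_2|+1$. The algorithm tests condition (c)
of Proposition~\ref{prop:main}:
\begin{enumerate}
\item Compute $\Pi_{R_2}$, which takes $O(n\log n)$ bits.
\item For each pair of nodes $X,Y$ of $H$ with $s\notin X$ and $e\in Y$, decide
whether $(X,Y)\in\sem{R_1}_H$.
\item Answer that $R_1\subseteq R_2$ exactly when all these tests are negative.
\end{enumerate}
The graph $H$ is never stored. Its nodes are $f$-bit vectors, and one scan of
$\Pi_{R_2}$ tells whether a vector is a node or a triple is an edge. Step~2
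uses the following procedure $\Eval(R,X,Y)$, which decides whether
$(X,Y)\in\sem{R}_H$ for a subexpression $R$ of $R_1$. The words ``for some
$Z$'' stand for a loop over the nodes of $H$ that reuses its space.
\begin{itemize}
\item If $R$ is $\eps$, $a$ or $a^-$, test whether $X=Y$, whether $(X,a,Y)$ is
an edge, or whether $(Y,a,X)$ is an edge, respectively.
\item If $R=S+T$, test whether $\Eval(S,X,Y)$ or $\Eval(T,X,Y)$.
\item If $R=S\cdot T$, test whether $\Eval(S,X,Z)$ and $\Eval(T,Z,Y)$ for some
$Z$.
\item If $R=[S]$, test whether $X=Y$ and $\Eval(S,X,Z)$ for some $Z$.
\item If $R=S^*$, return $\Reach(S,f,X,Y)$.
\end{itemize}
Here $\Reach(S,i,X,Y)$ decides whether at most $2^i$ steps of $\sem{S}_H$ lead
from $X$ to $Y$. For $i=0$ it tests whether $X=Y$ or $\Eval(S,X,Y)$. For $i>0$
it tests whether $\Reach(S,i-1,X,Z)$ and $\Reach(S,i-1,Z,Y)$ for some $Z$. The
case of $S^*$ is correct because $H$ has at most $2^f$ nodes, and the other
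cases repeat the semantics.

In a chain of nested calls, each node of the syntax tree of $R_1$ accounts for
at most one call of $\Eval$ and $f+1$ calls of $\Reach$. The recursion depth is
therefore at most $(f+2)|R_1|=O(n^2)$. A call stores three $f$-bit vectors, a
pointer into $R_1$, a counter and a constant amount of control information,
which is $O(n)$ bits. The total space is $O(n^3)$.
\end{proof}

\end{document}
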